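# A Square Law for Computationally Efficient Meta Bandit Learning via Shared Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

When linear bandit tasks share a low-dimensional representation and have standard Gaussian features, a spectral method learns the representation from roughly $d/N_1$ source tasks. Here $d$ is the ambient dimension and $N_1\le d$ is the number of samples per task. We study what becomes of this guarantee when each task has its own unknown feature covariance, a few of whose eigenvalues may be arbitrarily small. With unlimited computation, roughly $d/N_1$ tasks still suffice. We give a polynomial-time algorithm that needs roughly $(d/N_1)^2$ tasks. We prove that statistical query algorithms and low-degree tests cannot avoid the square, even at rank two with one small eigenvalue. For $T$ low-noise bandits, the corresponding regrets are $\widetilde O(T+d)$ and $\widetilde O(T+d\sqrt T)$. For arbitrary features and noiseless rewards, we also give a predictor with $O(T+dT^{1-1/r})$ mistakes that runs in polynomial time at every fixed rank $r$.

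## 1 Introduction

A learner that faces many related decision problems should need little data from each. Shared linear representations are the standard model of this benefit: the reward parameters of all tasks lie in one unknown $r$-dimensional subspace of $\mathbb R^d$. In the *upstream* problem the learner estimates a representation from source tasks. In the *downstream* problem it uses that estimate on a new target task.

Several basic guarantees for this model assume the global solution of a non-convex least-squares problem [2–4]. Lin and Moothedath [1] replace that oracle with a spectral estimator. They show that order $dr^2$ source samples suffice, even when each task contributes far fewer than $d$. Their analysis requires standard Gaussian source features, and they leave more general distributions open.

We show that a small departure from their assumption changes what is computationally possible. Altering two eigenvalues of each task's covariance, while keeping the average covariance equal to the identity, squares the number of tasks that efficient methods need. There are four contributions. In the first two we suppress logarithms and polynomial factors in the rank and in the parameters of Section 3.

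1. We give a polynomial-time algorithm for task-specific covariances with a few arbitrarily small eigenvalues. Its representation fails on a new task with probability at most about $(1+d/N_1)^2/T$. An exponential-time variant achieves $(1+d/N_1)/T$ (Theorem 4.1). Neither needs task diversity.

2. We derive source and target regret bounds. At low noise, the source regret is about $T+d\sqrt T$ in polynomial time and $T+d$ without a time limit (Theorem 4.2).

3. We prove matching lower bounds for statistical query algorithms and for a class containing all low-degree polynomials (Theorem 5.1). Their extension to all polynomial-time algorithms is conditional on an explicit conjecture (Corollary 5.3).

4. We remove all distributional assumptions when rewards are noiseless. An algebraic predictor makes at most $(r+1)T+(2r+4)dT^{1-1/r}$ mistakes (Theorem 6.1). At rank two this meets the same lower bound.

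## 2 Related Work

Efficient estimators of shared representations have been analyzed for isotropic features [1, 5, 6], under restricted strong convexity [7], and for covariances with eigenvalues bounded above and below [8]. These guarantees deteriorate or cease to apply as the smallest eigenvalue tends to zero. Hu et al. [3] allow arbitrary action sets, but their algorithm is not efficient. Duong et al. [9, 10] remove task diversity in the sequential setting, which is a separate issue from the conditioning of the features.

The closest work concerns single-task sparse regression. Kelner et al. [11] handle covariances with a few outlying eigenvalues using a number of samples quadratic in the sparsity. They and Buhai et al. [12] give evidence, based on negatively spiked covariances, that this quadratic cost is necessary. Our hard instance uses a device from this literature: one coordinate of a spiked Gaussian vector serves as the response [12, 13]; see also [14]. In our setting there is no preferred basis, the covariance changes with the task, and the square appears in the number of tasks.

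Three tools are borrowed. The partial-transpose certificate in Section 4 adapts the tensor certificates of [15, 16]. The moment method linking statistical queries and low-degree tests follows [17]. Linearizing a rank constraint by its minors, as we do in Section 6, is standard in the study of MinRank [18].

## 3 Problem Formulation

**Notations:** We write $[n]=\{1,\dots,n\}$ and $\|v\|_\Sigma^2=v^\top\Sigma v$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The orthogonal projector onto a subspace $U$ is $P_U$, and $P_U^\perp=I-P_U$. The letters $c,C$ denote positive absolute constants. Algorithms use real arithmetic.

**Multi-task representation learning in linear bandits:** A task is a pair $(\Sigma,\theta)$. The $T$ source tasks are drawn independently from an unknown distribution $\mathcal D$ and are played concurrently for $N$ rounds. In each round, a task offers two independent $\mathcal N(0,\Sigma)$ actions. Choosing $x$ gives reward $y=x^\top\theta+\eta$, with independent noise $\eta\sim\mathcal N(0,\sigma^2)$. The regret $\mathcal R_{N,T}$ is the total gap in mean reward between the better action and the chosen one.

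Exploring at random for $N_1$ rounds gives each task a data matrix $\Phi\in\mathbb R^{N_1\times d}$ with independent $\mathcal N(0,\Sigma)$ rows, and a reward vector $Y$.

**Transfer learning in linear bandits:** The target is a further independent draw from $\mathcal D$. Its regret over $N_2$ rounds is $\mathcal R_{N_2,T+1}$. We measure how well a subspace $U$ represents a task by

$$\operatorname{err}(U)=\min_{u\in U}\|\theta-u\|_\Sigma^2 .$$

**Other assumptions:** The following hold almost surely under $\mathcal D$.

**Assumption 3.1 (Feature covariances).** We have $0\preceq\Sigma\preceq2I$, and at most $s$ eigenvalues of $\Sigma$ are smaller than $\alpha$. Here $s\ge1$ and $0<\alpha\le1$.

**Assumption 3.2 (Task parameters).** The vector $\theta$ lies in a fixed subspace $B^\star$ of dimension at most $r$. Moreover $\frac12\le\|\theta\|_\Sigma\le1$ and $\|\theta\|\le S$, where $S\ge1$.

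The learner knows $r,s,\alpha,S,\sigma$, but not the covariances. The exceptional eigenvalues may be zero. Their eigenvectors may vary between tasks and may depend on $\theta$.

For an accuracy $\varepsilon\in(0,1]$ and a failure probability $\delta\in(0,\frac12]$, put

$$\nu=\frac{\varepsilon^2}{\varepsilon^2+\sigma^2},\qquad \ell=\log\frac{4dTS}{\varepsilon\delta},\qquad \Gamma=\Big(\frac{Crs\ell}{\alpha\nu}\Big)^{C}.$$

The constant in $\Gamma$ may change between occurrences. If $r,s,\alpha$ are fixed and $\sigma\le\varepsilon$, then $\Gamma$ is polylogarithmic.

## 4 Representation Learning with Ill-Conditioned Features

### 4.1 Proposed Deflation Algorithm

The spectral estimator of [1] relies on the cross moment $\mathbb E[xy]=\Sigma\theta$. This moment can be tiny when $\theta$ points along a direction of small variance. In that case, however, the covariance itself carries information about $\theta$. Our algorithm uses both sources of information, regresses out the directions it finds, and repeats.

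**Certified small perturbations:** For $M\in\mathbb R^{d^2\times d^2}$, the partial transpose is defined by $M^{\mathsf{PT}}_{(i,j),(k,l)}=M_{(i,l),(k,j)}$. Let $\tau=\alpha/(16r^2)$. Given a set of $A$ tasks, let $\mathcal K$ consist of the tuples $(\Delta_t)$ of symmetric matrices for which some symmetric $M$ satisfies

$$\sum_t\operatorname{vec}(\Delta_t)\operatorname{vec}(\Delta_t)^\top\preceq M^{\mathsf{PT}},\qquad M\preceq\tau^2A\,I. \tag{1}$$

By a Schur complement, these are semidefinite constraints. They certify membership in the larger set

$$\mathcal K_0=\Big\{(\Delta_t):\ \sum_t|a^\top\Delta_tb|\le\tau A\ \text{ for all unit vectors }a,b\Big\}.$$

Indeed, $M$ and $M^{\mathsf{PT}}$ have the same quadratic form at $a\otimes b$. Hence (1) gives $\sum_t(a^\top\Delta_tb)^2\le\tau^2A$, and Cauchy–Schwarz applies.

**Algorithm 1: Deflation with covariance repair**

*Parameters:* $\gamma=\alpha\nu/(1000s)$, $m=\lceil2r/\gamma\rceil$, $R=\lceil20\ell^2/\gamma\rceil$ and $n=\lfloor N_1/3\rfloor$.

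Start with $U=\{0\}$. Run the following stage $R$ times, each time on $\lfloor T/R\rfloor$ unused source tasks.

1. **Deflate.** For each task choose $O\in\mathbb R^{2n\times N_1}$ with orthonormal rows and $O\Phi P_U=0$, using only $\Phi P_U$. The rows of $(O\Phi,OY)$ are its *residual samples* $(x,y)$.
2. **Screen.** Let $\widehat v_t^2$ be the average of $y^2$ over the first $n$ residual samples. Keep the tasks with $\widehat v_t^2>\sigma^2+\varepsilon^2/2$. If none is kept, end the stage.
3. **Spectral step.** On the other $n$ residual samples, compute the average $\widehat g_t$ of $xy/\widehat v_t$ and the average $\widehat\Sigma_t$ of $xx^\top$. Let $V_1$ be the top $m$-dimensional left singular subspace of $\widehat G=[\widehat g_t]$.
4. **Covariance repair.** Over symmetric matrices $Z_t,\Delta_t$, solve
$$\min\sum_t\|Z_t\|_F^2\quad\text{subject to}\quad\widehat\Sigma_t+Z_t-\Delta_t\succeq\alpha P_U^\perp,\qquad(\Delta_t)\in\mathcal K. \tag{2}$$
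Let $V_2$ be the top $m$-dimensional eigenspace of $\sum_tZ_t^2$.
5. **Update.** Replace $U$ by $U+V_1+V_2$.

Return $\widehat B=U$.

The *exhaustive variant* uses $\mathcal K_0$ in place of $\mathcal K$.

**Choosing actions:** Take $\delta=1/(2T)$. The target explores for $\Gamma$ rounds, fits least squares within $\widehat B$, and then plays greedily.

To minimize source regret, play greedily throughout and multiply each observed pair $(x,y)$ by an independent random sign. Whenever the number of elapsed rounds doubles, run Algorithm 1 separately on two fixed halves of the tasks. Fit each task within the subspace learned from the other half. Use the estimate $0$ until $\Gamma$ samples are available, except that unrestricted least squares is used once $2d+2$ are available.

### 4.2 Main Results and Guarantees of Algorithm 1

**Theorem 4.1.** *Suppose Assumptions 3.1 and 3.2 hold and $N_1\ge\Gamma$. Algorithm 1 runs in time polynomial in $d,T,N_1$, and $\dim\widehat B\le Crs^2\ell^2/(\alpha\nu)^2$. With probability at least $1-\delta$,*

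$$\mathbb P_{(\Sigma,\theta)\sim\mathcal D}\big[\operatorname{err}(\widehat B)>\varepsilon^2\big]\le\frac{\Gamma}{T}\Big(1+\frac d{N_1}\Big)^2 .$$

*The exhaustive variant satisfies the same inequality with exponent $1$ in place of $2$.*

**Theorem 4.2.** *Suppose Assumptions 3.1 and 3.2 hold.*

*(a) If $N_1\ge\Gamma$, the target regret satisfies*

$$\mathbb E\,\mathcal R_{N_2,T+1}\le\Gamma+N_2\Big(9\varepsilon^2+\frac\Gamma T\Big(1+\frac d{N_1}\Big)^2\Big).$$

*(b) Let $T\ge2$ and $\sigma^2\le1/N$, and take $\varepsilon^2=1/N$. Then*

$$\mathbb E\,\mathcal R_{N,T}\le\Gamma\,(T+d\sqrt T).$$

*With the exhaustive variant, the bound in (b) is $\Gamma(T+d)$.*

**Remark 4.3.** The smallest covariance eigenvalue appears in neither theorem, and $S$ enters only logarithmically. The output subspace has dimension larger than $r$, by a polylogarithmic factor when $s,\alpha,\nu$ are fixed. The noise condition in (b) is analogous to that of [1], which requires $\sigma^2=O(\|\theta\|^2/N_1)$.

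### 4.3 Proof Sketch (Details in Appendices B and C)

For each kept task, let $u_t$ be the unit vector along $P_U^\perp\theta_t$. If most $u_t$ have substantial residual variance, the spectral step captures a fixed fraction of them.

Otherwise, every feasible repair $Z_t$ must restore variance along many $u_t$. The perturbations $\Delta_t$ cannot do this, because the $u_t$ span at most $r$ dimensions. A repair of rank $s$ exists, so the minimal one has small Frobenius norm. Its leading eigenspace then captures a fixed fraction of the $u_t$.

In either case, an average of $\log\|P_U^\perp\theta\|$ decreases. The square enters in only one place: the sampling errors belong to $\mathcal K_0$ once there are about $d/N_1$ tasks, and to $\mathcal K$ once there are about $(d/N_1)^2$.

## 5 Computational Limits of Transfer

### 5.1 The Hard Instance

Let $d$ be odd and $h=(d+1)/2$. The secret is a pair $z=(u,v)$ of independent uniform unit vectors in $\mathbb R^h$. Each task draws a uniform sign $\varsigma$. Its samples $(x,y)\in\mathbb R^{d+1}$, with $y$ the last coordinate, are independent with law

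$$\mathcal N(0,I+\varsigma W_z),\qquad W_z=\begin{pmatrix}0&uv^\top\\ vu^\top&0\end{pmatrix}.$$

This covariance annihilates $(u,-\varsigma v)$. Writing $v=(\bar v,v_h)$, we obtain

$$y=x^\top\theta,\qquad\theta=(\varsigma u,-\bar v)/v_h .$$

The parameters span two dimensions, have equal norms, and satisfy $\|\theta\|_\Sigma=1$. The feature covariance has eigenvalues $1\pm\|\bar v\|$, with all others equal to one. Its average over tasks is exactly $I$.

Since $\mathbb P[|v_h|\le t]\le t\sqrt h$, we have $\|\theta\|\le d$ except on an $O(d^{-1/2})$ fraction of secrets. Our assumptions therefore hold with

$$r=2,\qquad s=1,\qquad\alpha=1,\qquad S=d. \tag{3}$$

The rewards are noiseless. One can always add noise to them, so the regret lower bounds below apply at every noise level.

Let $P_z$ be the law of one task's $N_1$ samples. Let $Q$ be the law of $N_1$ standard Gaussian vectors in $\mathbb R^{d+1}$, under which rewards are independent of features. Put $\mathbf P=\mathbb E_zP_z^{\otimes T}$ and $\mathbf Q=Q^{\otimes T}$.

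### 5.2 Main Results

A *statistical query* specifies a $[-1,1]$-valued function of an entire source task's data. The answer is its mean, up to an adversarial error of $T^{-1/2}$, the sampling accuracy of $T$ tasks. After its adaptive queries, the learner plays the target with unlimited computation.

A statistic has *task degree* at most $D$ if it is a sum of $\mathbf Q$-square-integrable functions, each depending on at most $D$ tasks. Every polynomial of degree $D$ qualifies.

**Theorem 5.1.** *(a) Let $T\ge16$ and $N_2\le N_1/2$. Suppose a learner makes $q$ statistical queries, where*

$$q+1\le\frac1{20}\exp\Big(\frac{d}{60N_1\sqrt T}\Big).$$

*There are valid answers such that, with probability at least $0.6$ over the secret and the learner's coins, its expected target regret is at least $0.3N_2$.*

*(b) If $f$ has task degree $D\le\min\{d/(20N_1),\ d^2/(2200\,TN_1^2)\}$, then*

$$|\mathbb E_{\mathbf P}f-\mathbb E_{\mathbf Q}f|\le\frac{67N_1\sqrt T}{d}\sqrt{\operatorname{Var}_{\mathbf Q}f}.$$

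Both statements are unconditional. Part (b) supports the following conjecture. General forms of the low-degree conjecture have counterexamples [19], so we state it only for this problem.

**Conjecture 5.2.** For each fixed $\zeta>0$, if $TN_1^2\le d^{2-\zeta}$, then every polynomial-time test between $\mathbf P$ and $\mathbf Q$ has advantage $o(1)$ as $d\to\infty$.

**Corollary 5.3.** *Assume Conjecture 5.2 and fix $\zeta\in(0,1)$. Let $T\le d^{2-2\zeta}$ and $d^{1-\zeta}/\sqrt T\le N\le d^{O(1)}$. For large odd $d$, every polynomial-time algorithm has*

$$\mathbb E\,\mathcal R_{N,T}\ge d^{1-\zeta}\sqrt T/10$$

*on some instance satisfying (3). The same bound holds for the expected number of mistakes of a polynomial-time online predictor on noiseless rank-two tasks.*

### 5.3 Proof Sketch (Details in Appendix D)

For independent secrets, the overlap $\rho=\langle u,u'\rangle\langle v,v'\rangle$ has order $1/d$. The task sign cancels the term linear in $\rho$ in the correlation of their likelihood ratios. What remains has order $N_1^2\rho^2$. Bounding its higher moments proves both parts of Theorem 5.1.

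## 6 Representation Learning with Arbitrary Features

### 6.1 Proposed Algebraic Algorithm

We now drop Assumption 3.1 and all norm bounds. The $T$ tasks arrive one after another, with arbitrary parameters in $B^\star$. Each presents any number of adversarially chosen features. The learner predicts $x^\top\theta$ and then observes it exactly. Learning the tasks separately can cost $dT$ mistakes.

The algorithm maintains subspaces $J_i\subseteq\bigwedge^i\mathbb R^d$ known to be orthogonal to $\bigwedge^iB^\star$.

**Algorithm 2: Prediction by exterior powers**

Set $k=dT^{-1/r}$, $J_1=\dots=J_r=\{0\}$ and $J_{r+1}=\bigwedge^{r+1}\mathbb R^d$.

Within a task, predict zero until a nonzero reward appears. Rescale that feature to obtain $x_0$ with $x_0^\top\theta=1$. From then on, let $H$ be the span of $x-yx_0$ over all of the task's observations so far. For $w\in\mathbb R^d$ define

$$M_i(w):\ \textstyle\bigwedge^{i-1}H\to\bigwedge^i\mathbb R^d\big/\big(\bigwedge^iH+J_i\big),\qquad\xi\mapsto w\wedge\xi,$$

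and let $a_i=\operatorname{rank}M_i(x_0)$. On each new feature $x$:

1. For $i=r,\dots,1$, replace $J_i$ by $J_i+\ker M_{i+1}(x_0)$.
2. Select the largest level $i\in[r]$ with $a_i\ge k^{i-1}$.
3. Predict a value $y$ with $\operatorname{rank}M_i(x-yx_0)<a_i/2$ if one exists, and zero otherwise.

### 6.2 Main Results and Guarantees of Algorithm 2

**Theorem 6.1.** *Algorithm 2 uses $d^{O(r)}$ arithmetic operations per prediction. It makes at most*

$$(r+1)T+(2r+4)\,d\,T^{1-1/r}$$

*mistakes in total.*

**Remark 6.2.** Suppose tasks are i.i.d. and each has i.i.d. features from its own arbitrary distribution. Choose $t\in[T]$ and $j\in[N_1]$ uniformly. Run Algorithm 2 on $t-1$ source tasks of length $N_1$, followed by $j-1$ target samples. Its next prediction is distributed as a uniformly chosen prediction in a complete run. It is therefore wrong with probability at most

$$\frac{r+1}{N_1}+\frac{(2r+4)d}{N_1T^{1/r}}.$$

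At rank two, order $(d/N_1)^2$ tasks thus suffice for every feature distribution, once $N_1$ exceeds a constant.

### 6.3 Proof Sketch (Details in Appendix E)

A mistake at level $i$ raises $\dim(\bigwedge^iH+J_i)$ by at least $k^{i-1}/2$. Because level $i+1$ was not selected, all but $k^i$ of the dimensions gained so far already belong to $J_i$. These persist across tasks, and there are at most $\binom di$ of them.

## 7 Conclusion

With a few degenerate feature directions per task, about $d/N_1$ source tasks suffice statistically and about $(d/N_1)^2$ suffice in polynomial time. The square is necessary for statistical queries and low-degree tests. Its necessity for all polynomial-time algorithms remains conditional.

Two further questions are open. We have not optimized the dependence on $\sigma/\varepsilon$, so our source regret bound is sharp only at low noise. For arbitrary features and $r\ge3$, a gap remains between $d\sqrt T$ and $dT^{1-1/r}$.

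## A Preliminaries

**Proposition A.1 ([20]).** *Let $Y_i$ be independent random matrices with both dimensions at most $D$. If they are centered and $v=\max\{\|\sum\mathbb EY_iY_i^\top\|,\|\sum\mathbb EY_i^\top Y_i\|\}$, then*

$$\mathbb E\Big\|\sum Y_i\Big\|\le C\sqrt{v\log(2D)}+C\log(2D)\big(\mathbb E\max_i\|Y_i\|^2\big)^{1/2}.$$

*If instead they are positive semidefinite, then*

$$\mathbb E\Big\|\sum Y_i\Big\|\le2\Big\|\sum\mathbb EY_i\Big\|+C\log(2D)\,\mathbb E\max_i\|Y_i\|.$$

**Proposition A.2 ([21]).** *The average of $n$ independent centered variables with sub-exponential norm $O(1)$ exceeds $t$ in absolute value with probability at most $2e^{-cn\min(t,t^2)}$. An $n\times d$ standard Gaussian matrix has norm above $\sqrt n+\sqrt d+t$ with probability at most $2e^{-ct^2}$.*

## B Proof of Theorem 4.1

We always have $\dim U\le2mR$. This gives the dimension bound, and it is at most $n$ when $N_1\ge\Gamma$. Hence the matrices $O$ exist. All steps are linear algebra or semidefinite programming of polynomial size. We may assume $T\ge2R$, since otherwise the probability bound is trivial.

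Fix a stage and condition on the current $U$. Put $\omega=1+d/n$. For each task define $\Sigma^U$ by

$$v^\top\Sigma^Uv=\min_{u\in U}\|v-u\|_\Sigma^2 .$$

**Lemma B.1.** *Given the task, its residual samples are independent, with $x\sim\mathcal N(0,\Sigma^U)$ and $y=x^\top P_U^\perp\theta+\eta$, where $\eta\sim\mathcal N(0,\sigma^2)$ is independent of $x$. For some projector $E$ of rank at most $s$,*

$$\alpha(P_U^\perp-E)\preceq\Sigma^U\preceq2I.$$

*Proof.* An original feature is the sum of a linear function of $P_Ux$ and an independent $\mathcal N(0,\Sigma^U)$ vector. Multiplication by $O$ removes the first part. Since $O$ depends only on $\Phi P_U$ and has orthonormal rows, it preserves the i.i.d. Gaussian law of the second part and of the noise. Also, $\Sigma^U$ vanishes on $U$.

Let $\mathcal E$ be the span of the eigenvectors of $\Sigma$ with eigenvalue below $\alpha$. Then $v^\top\Sigma^Uv\ge\alpha\operatorname{dist}(v,U+\mathcal E)^2$. Take $E=P_{U+\mathcal E}-P_U$. The upper bound follows from $\Sigma^U\preceq\Sigma$. □

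**Lemma B.2.** *Consider $A\le T$ tasks with $n$ independent residual samples each, and let $\Delta_t^\star=\widehat\Sigma_t-\Sigma_t^U$. Suppose $n\ge\Gamma$. Then $\mathbb P[\Delta^\star\in\mathcal K]\ge0.9$ if $A\ge\Gamma\omega^2$, and $\mathbb P[\Delta^\star\in\mathcal K_0]\ge0.9$ if $A\ge\Gamma\omega$.*

*Proof.* Put $D_{ti}=x_{ti}x_{ti}^\top-\Sigma_t^U$, so that $\Delta_t^\star=n^{-1}\sum_iD_{ti}$. Write

$$\sum_t\operatorname{vec}(\Delta_t^\star)\operatorname{vec}(\Delta_t^\star)^\top=F_1+F_2,$$

where $F_1$ contains the terms with equal sample indices and $F_2$ contains the rest.

For every matrix $X$ we have $\operatorname{Var}(x_{ti}^\top Xx_{ti})\le8\|X\|_F^2$. Hence $\|\mathbb EF_1\|\le8A/n$. Proposition A.2 gives $\mathbb E\max_{t,i}\|D_{ti}\|_F^2\le C(d+\log(An))^2$. By Proposition A.1,

$$\mathbb E\|F_1\|\le C(A/n+\ell^3\omega^2).$$

Up to a permutation of columns, $F_2^{\mathsf{PT}}$ equals $\sum_tY_t$, where

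$$Y_t=n^{-2}\sum_{i\ne j}D_{ti}\otimes D_{tj}.$$

These matrices are symmetric, independent and centered. In $\mathbb EY_t^2$, products of terms with different unordered index pairs vanish. Using $(X+X')^2\preceq2X^2+2X'^2$ and

$$\mathbb ED_{ti}^2=(\Sigma_t^U)^2+\operatorname{tr}(\Sigma_t^U)\,\Sigma_t^U\preceq8dI,$$

we obtain $\mathbb EY_t^2\preceq128(d/n)^2I$.

Next, $Y_t=\Delta_t^\star\otimes\Delta_t^\star-n^{-2}\sum_iD_{ti}\otimes D_{ti}$ and $\sum_i(x_{ti}x_{ti}^\top)^{\otimes2}\preceq n^2\widehat\Sigma_t^{\otimes2}$. Expanding the last sum in $Y_t$ gives $\|Y_t\|\le2(\|\widehat\Sigma_t\|+2)^2$. By Proposition A.2, $\mathbb E\max_t\|Y_t\|^2\le C(\ell\omega)^4$. Proposition A.1 now gives

$$\mathbb E\|F_2^{\mathsf{PT}}\|\le C(\omega\sqrt{\ell A}+\ell^3\omega^2).$$

Take $M=\|F_1\|I+F_2^{\mathsf{PT}}$. Since $I^{\mathsf{PT}}=I$, we have $M^{\mathsf{PT}}\succeq F_1+F_2$. Under the first set of hypotheses, $\mathbb E\|M\|\le\tau^2A/10$. Markov's inequality proves the first claim.

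For the second claim, fix unit vectors $a,b$ and signs $e_t$. By Proposition A.2,

$$\mathbb P\Big[\sum_te_t\,a^\top\Delta_t^\star b>\tau A/2\Big]\le2e^{-c\tau^2An}.$$

Take a union bound over the $2^A$ sign vectors and over $1/4$-nets, each of size at most $9^d$, for $a$ and $b$. Passing from the nets to the spheres costs a factor of two. The claim follows once $\tau^2An\ge C(A+d)$. □

We now define the potential. By Lemma B.1, $\widehat v^2$ has law $(\sigma^2+\operatorname{err}(U))\chi_n^2/n$. A task is therefore kept with a probability that is a fixed nondecreasing function of $\operatorname{err}(U)$. Let $q(U)$ be this probability times $\mathbf 1\{\operatorname{err}(U)\ge\varepsilon^2/4\}$. Set

$$\lambda(U)=\max\Big\{0,\log\frac{24\|P_U^\perp\theta\|^2}{\varepsilon^2}\Big\},\qquad p(U)=\mathbb E_{\mathcal D}\,q(U),\qquad\Psi(U)=\mathbb E_{\mathcal D}[q(U)\lambda(U)].$$

All these quantities are nonincreasing as $U$ grows. Since $\operatorname{err}(U)\le2\|P_U^\perp\theta\|^2$, we have $1\le\lambda(U)\le2\ell$ whenever $q(U)>0$. Thus $p\le\Psi\le2\ell p$.

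**Lemma B.3.** *Suppose $p(U)\lfloor T/R\rfloor\ge\Gamma\omega^2$, or $\Gamma\omega$ for the exhaustive variant. With probability at least $1/2$, the next subspace $U'$ satisfies $\Psi(U')\le(1-\gamma/(2\ell))\Psi(U)$.*

*Proof.* Let $\mathcal D_U$ be $\mathcal D$ reweighted by $q(U)/p(U)$, and write $u=P_U^\perp\theta/\|P_U^\perp\theta\|$. All these vectors lie in $P_U^\perp B^\star$. Let the columns $b_i$ of $B$ be an orthonormal basis of that space.

*Screening.* By Proposition A.2, with probability $0.99$ every ratio $\widehat v_t^2/(\sigma^2+\operatorname{err}_t(U))$ lies in $[1-\nu/8,1+\nu/8]$. On this event every kept task has error at least $\varepsilon^2/4$.

The number $A$ of kept tasks with such error is binomial. With probability $0.99$ it is at least half its mean. Given $A$, these tasks are i.i.d. from $\mathcal D_U$. The empirical average of $uu^\top$ has mean squared Frobenius error at most $1/A$, and the error matrix has rank at most $r$. So with probability $0.99$,

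$$\Big\|\frac1A\sum_tu_tu_t^\top-\mathbb E_{\mathcal D_U}uu^\top\Big\|_*\le10\sqrt{r/A}\le\gamma. \tag{4}$$

Condition on the tasks and their screening samples, and suppose these three events hold.

*Concentration.* Let $g_t=\mathbb E\widehat g_t=\Sigma_t^U\theta_t/\widehat v_t$ and $G=[g_t]$. The screening bounds give

$$\|g_t\|^2\le3,\qquad\langle g_t,u_t\rangle=\|u_t\|_{\Sigma_t^U}\frac{\sqrt{\operatorname{err}_t(U)}}{\widehat v_t}\ge\|u_t\|_{\Sigma_t^U}\sqrt{2\nu/9}. \tag{5}$$

Moreover $\operatorname{Cov}(\widehat g_t)\preceq(C/n)I$. Applying Proposition A.2 to each coordinate gives $\mathbb E\max_t\|\widehat g_t-g_t\|^2\le C\ell^2d/n$. By Proposition A.1, $\mathbb E\|\widehat G-G\|\le C\ell^2\sqrt{(A+d)/n}$. Together with Lemma B.2, this shows that with conditional probability at least $0.8$,

$$\|\widehat G-G\|\le\tfrac1{48}\sqrt{A\alpha\nu/r}$$

and $\Delta^\star$ lies in the constraint set being used. All the events hold together with probability above $1/2$. We work on their intersection.

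Write $\mathbf U=[u_t]$, so that $\|\mathbf U\|_*\le\sqrt{rA}$. Call a task *visible* if $u_t^\top\Sigma_t^Uu_t\ge\alpha/2$, and *hidden* otherwise.

*Case 1: at least half the tasks are visible.* By (5), $\langle G,\mathbf U\rangle\ge A\sqrt{\alpha\nu}/6$. Weyl's inequality gives

$$\|P_{V_1}^\perp G\|\le\sigma_{m+1}(G)+2\|\widehat G-G\|\le\sqrt{3A/m}+2\|\widehat G-G\|\le\tfrac1{12}\sqrt{A\alpha\nu/r}.$$

Hence $\langle G,P_{V_1}\mathbf U\rangle\ge A\sqrt{\alpha\nu}/12$. Since $\|G\|_F^2\le3A$,

$$\|P_{V_1}\mathbf U\|_F^2\ge A\alpha\nu/432\ge2\gamma A.$$

*Case 2: at least half the tasks are hidden.* By Lemma B.1, the choice $Z_t=\alpha E_t$ and $\Delta_t=\Delta_t^\star$ is feasible in (2). The optimizer $(Z,\Delta)$ therefore satisfies $\sum_t\|Z_t\|_F^2\le\alpha^2sA$. Since $\Delta\in\mathcal K_0$,

$$\sum_t|u_t^\top\Delta_tu_t|\le\sum_{i,j}\sum_t|b_i^\top\Delta_tb_j|\le r^2\tau A=\alpha A/16,$$

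and the same holds for $\Delta^\star$. For a hidden task, the constraint in (2) gives

$$u_t^\top Z_tu_t\ge\alpha/2-|u_t^\top\Delta_tu_t|-|u_t^\top\Delta_t^\star u_t|.$$

It follows that $\sum_t\|Z_tu_t\|\ge\alpha A/8$. On the other hand,

$$\sum_t\|Z_tP_{V_2}^\perp u_t\|^2\le\sum_t\|Z_tP_{V_2}^\perp B\|_F^2\le r\,\lambda_{m+1}\Big(\sum_tZ_t^2\Big)\le\frac{r\alpha^2sA}{m}\le\frac{\alpha^2A}{256}.$$

Two applications of Cauchy–Schwarz now yield

$$\frac{\alpha A}{16}\le\sum_t\|Z_tP_{V_2}u_t\|\le\alpha\sqrt{sA}\,\|P_{V_2}\mathbf U\|_F.$$

Thus $\|P_{V_2}\mathbf U\|_F^2\ge A/(256s)\ge2\gamma A$.

*Progress.* In both cases (4) gives $\mathbb E_{\mathcal D_U}\|P_{U'}u\|^2\ge\gamma$. We also have

$$\|P_{U'}^\perp\theta\|^2=\|P_U^\perp\theta\|^2\,(1-\|P_{U'}u\|^2).$$

Whenever $\lambda(U)\ge1$, this implies $\lambda(U')\le\lambda(U)-\|P_{U'}u\|^2$. Since $q(U')\le q(U)$, we obtain $\Psi(U')\le\Psi(U)-\gamma p(U)$. Finally, use $\Psi\le2\ell p$. □

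**Proof of Theorem 4.1:** Call a stage successful if the hypothesis of Lemma B.3 fails or its conclusion holds. Each stage uses fresh tasks, so it succeeds with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, at least $R/4$ stages succeed, except with probability $e^{-R/8}\le\delta$.

If the hypothesis ever fails, monotonicity gives $p(\widehat B)\le\Gamma\omega^2/T$. Otherwise,

$$p(\widehat B)\le\Psi(\widehat B)\le2\ell\exp\Big(-\frac{\gamma R}{8\ell}\Big)\le2\ell e^{-5\ell/2}\le\frac1T.$$

A task with error above $\varepsilon^2$ is kept whenever its $\chi_n^2/n$ variable is at least $1-\nu/8$. Its weight $q$ is therefore at least $1/2$. Hence $\mathbb P[\operatorname{err}(\widehat B)>\varepsilon^2]\le2p(\widehat B)$. For the exhaustive variant, replace $\omega^2$ by $\omega$. □

## C Proof of Theorem 4.2

**Greedy regret.** Let $\phi$ be the angle between $\widehat\theta$ and $\theta$ in the $\Sigma$ inner product. The expected regret of one greedy round is $\|\theta\|_\Sigma(1-\cos\phi)/\sqrt\pi$. If $\|\widehat\theta\|_\Sigma=0$, ties are broken at random and we read $\cos\phi=0$. We have $1-\cos\phi\le2\|\widehat\theta-\theta\|_\Sigma^2/\|\theta\|_\Sigma^2$. By Assumption 3.2, the regret is at most

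$$\min\{2,\ 3\|\widehat\theta-\theta\|_\Sigma^2\}. \tag{6}$$

**Least squares.** Suppose $\Sigma$ has rank $k$ on $\widehat B$, and fit $N'\ge k+2$ samples independent of $\widehat B$. The population residual is independent of the regressors. The mean of the inverse Wishart distribution therefore gives

$$\mathbb E\|\widehat\theta-\theta\|_\Sigma^2=\operatorname{err}(\widehat B)+\big(\operatorname{err}(\widehat B)+\sigma^2\big)\frac{k}{N'-k-1}.$$

For $N'\ge\Gamma$ the fraction is at most $\nu$, so the right side is at most $2\operatorname{err}(\widehat B)+\varepsilon^2$. We always have $\operatorname{err}\le1$. Theorem 4.1 with $\delta=1/(2T)$ then gives, on average over the task and the source data,

$$\mathbb E\|\widehat\theta-\theta\|_\Sigma^2\le3\varepsilon^2+\frac\Gamma T\Big(1+\frac d{N_1}\Big)^2. \tag{7}$$

Together, (6) and (7) prove part (a).

**Source regret.** Negating both actions exchanges the greedy action and the rejected one. Hence the greedy action times a random sign has law $\mathcal N(0,\Sigma)$, whatever the current estimate is. The sign-randomized observations thus have exactly the joint law of random exploration. In particular, (7) applies to each half of the tasks.

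The rounds with estimate $0$ cost at most $\Gamma T$. An epoch that starts with $\Gamma\le N'<2d+2$ samples per task costs at most

$$N'T\min\Big\{2,\ \frac9N+\frac{\Gamma d^2}{N'^2T}\Big\}.$$

Summing over dyadic $N'$ gives $\Gamma(T+d\sqrt T)$. For the exhaustive variant, the last term becomes $\Gamma d/(N'T)$ and the sum is $\Gamma(T+d)$.

Once $N'\ge2d+2$, unrestricted least squares has risk at most $\sigma^2\le1/N$. The remaining rounds cost at most $3T$. □

## D Proofs of Theorem 5.1 and Corollary 5.3

Define the signed measure $\mu_j=\mathbb E_z(P_z-Q)^{\otimes j}$.

**Lemma D.1.** *For $1\le j\le d/(20N_1)$, the measure $\mu_j$ has a density with respect to $Q^{\otimes j}$ whose $L^2$ norm is at most $(20jN_1/d)^j$.*

*Proof.* First replace $W_z$ by $aW_z$ with $0<a<1$, and let $L_z$ be the resulting likelihood ratio for one task. For symmetric $W,W'$ of norm below one, a Gaussian integral shows that the likelihood ratios of $\mathcal N(0,I+W)$ and $\mathcal N(0,I+W')$ have inner product $\det(I-WW')^{-1/2}$.

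Put $\rho_u=\langle u,u'\rangle$, $\rho_v=\langle v,v'\rangle$ and $\rho=\rho_u\rho_v$. The matrix $W_zW_{z'}$ has eigenvalue $\rho$ twice, and its other eigenvalues are zero. Averaging over the task signs gives

$$\langle L_z,L_{z'}\rangle=\tfrac12\big[(1-a^2\rho)^{-N_1}+(1+a^2\rho)^{-N_1}\big].$$

By Taylor's theorem,

$$0\le\langle L_z,L_{z'}\rangle-1\le N_1^2\rho^2(1-|\rho|)^{-3N_1}.$$

The squared norm of the density of $\mu_j$ is $\mathbb E_{z,z'}(\langle L_z,L_{z'}\rangle-1)^j$. We have $1-|\rho|\ge\sqrt{(1-\rho_u^2)(1-\rho_v^2)}$, and $\rho_u,\rho_v$ are i.i.d. Hence the norm is at most

$$N_1^j\,\mathbb E\big[\rho_u^{2j}(1-\rho_u^2)^{-k}\big],\qquad k=3N_1j/2.$$

Here $\rho_u^2\sim\operatorname{Beta}(\frac12,b)$ with $b=(d-1)/4$, and $k\le b/2$. In terms of the Beta function, the expectation equals

$$\frac{\mathrm B(\frac12,b-k)}{\mathrm B(\frac12,b)}\prod_{i=0}^{j-1}\frac{i+\frac12}{i+\frac12+b-k}\le2\Big(\frac{2j}b\Big)^j\le\Big(\frac{20j}d\Big)^j.$$

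The first inequality uses that $b\,\mathrm B(\frac12,b)$ is increasing in $b$.

This bound is uniform in $a$. Letting $a\uparrow1$ gives $|\int f\,d\mu_j|\le(20jN_1/d)^j\|f\|_{L^2(Q^{\otimes j})}$ for every bounded continuous $f$. Such functions are dense in $L^2$, so the Riesz representation theorem gives the claim. □

**Proof of Theorem 5.1(a):** Let $j$ be the largest even integer not exceeding $j_0=d/(60N_1\sqrt T)$. The hypothesis on $q$ ensures $j\ge2$. If $\|\varphi\|_{L^2(Q)}\le1$, then Lemma D.1 gives

$$\mathbb E_z(\mathbb E_{P_z}\varphi-\mathbb E_Q\varphi)^j=\int\varphi^{\otimes j}\,d\mu_j\le(20jN_1/d)^j.$$

By Markov's inequality,

$$\mathbb P_z\big[|\mathbb E_{P_z}\varphi-\mathbb E_Q\varphi|>T^{-1/2}\big]\le e^{-j}. \tag{8}$$

Fix the learner's coins. Answering with expectations under $Q$ determines a sequence of queries and a target policy, neither of which depends on $z$. The oracle gives these answers for as long as they are valid.

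The policy can be run on $2N_2\le N_1$ samples, using two per round and revealing only the chosen reward. Let $\varphi_\star$ be its average reward. Under $Q$ this has mean zero and $L^2$ norm at most one.

Apply (8) to the $q$ queries and to $\varphi_\star$. Except with probability $(q+1)e^{2-j_0}<0.4$, all the answers are valid and $\mathbb E_{P_z}\varphi_\star\le1/4$. The better action has expected reward $1/\sqrt\pi$, and $1/\sqrt\pi-1/4>0.3$. □

**Proof of Theorem 5.1(b):** Take the Hoeffding decomposition $f=\sum_{|I|\le D}f_I$ under $\mathbf Q$, where $I$ ranges over sets of tasks. Each $f_I$ is centered in each of its arguments. By Lemma D.1, the marginals of $\mathbf P$ on at most $D$ tasks have square-integrable densities, and $\mathbb E_{\mathbf P}f_I=\int f_I\,d\mu_{|I|}$ for $I\ne\emptyset$. Cauchy–Schwarz gives

$$|\mathbb E_{\mathbf P}f-\mathbb E_{\mathbf Q}f|^2\le\operatorname{Var}_{\mathbf Q}(f)\sum_{j=1}^D\binom Tj\Big(\frac{20jN_1}d\Big)^{2j}.$$

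Put $\beta=1100\,TN_1^2/d^2$, so that $D\beta\le1/2$. Since $\binom Tj\le(eT/j)^j$, the sum is at most

$$\sum_{j\le D}(j\beta)^j\le\beta\sum_{j\ge1}j2^{1-j}=4\beta.$$

The claim follows from $\sqrt{4400}<67$. □

**Proof of Corollary 5.3:** Let $N_0=\lfloor d^{1-\zeta}/\sqrt T\rfloor\ge1$. Given $2N_0$ samples per task, simulate the first $N_0$ rounds as above. Let $\bar y$ be the average of the chosen samples' responses. For large $d$ we have $T(2N_0)^2\le d^{2-\zeta}$, so the conjecture applies.

Under $\mathbf Q$, $\bar y\sim\mathcal N(0,1/(N_0T))$, so $\mathbb P[\bar y>0.1]=o(1)$.

Suppose the claimed regret bound fails. Then the regret in these rounds is at most $0.2N_0T$ for every secret satisfying (3). For such secrets, $\mathbb E\bar y\ge0.36$ and $\mathbb E\bar y^2\le2$. Cauchy–Schwarz gives $\mathbb P[\bar y>0.1]\ge0.26^2/2$. The test thus has constant advantage, which contradicts the conjecture.

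For prediction, use $N_0$ samples per task. Under $\mathbf Q$, every prediction is almost surely wrong. A predictor with at most $0.2N_0T$ expected mistakes under $\mathbf P$ is right at least once with probability $0.8$. This again gives a test. □

## E Proof of Theorem 6.1

**Validity.** We claim that $J_i\perp\bigwedge^iB^\star$ at all times. This holds initially because $\bigwedge^{r+1}B^\star=0$.

Let $\iota$ be contraction with the current parameter $\theta$, that is, the adjoint of $\xi\mapsto\theta\wedge\xi$. Since $\theta\in B^\star$, it maps $(\bigwedge^{i+1}B^\star)^\perp$ into $(\bigwedge^iB^\star)^\perp$.

If $\xi\in\ker M_{i+1}(x_0)$, then $x_0\wedge\xi+\xi'\in J_{i+1}$ for some $\xi'\in\bigwedge^{i+1}H$. Because $H\perp\theta$ and $x_0^\top\theta=1$, we have $\iota(x_0\wedge\xi+\xi')=\xi$. This proves the claim by induction.

In particular $H+J_1\perp\theta$, so $x_0\notin H+J_1$ and $a_1=1$. Step 2 therefore always finds a level.

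**Predictions.** For $y\ne y'$,

$$M_i(x-yx_0)-M_i(x-y'x_0)=(y'-y)M_i(x_0).$$

The two ranks on the left sum to at least $a_i$, so at most one value qualifies in Step 3.

To find it, restrict $M_i(x)-yM_i(x_0)$ to the rows and columns of an invertible $a_i\times a_i$ submatrix of $M_i(x_0)$. A qualifying value is a root of the resulting determinant with multiplicity above $a_i/2$. Square-free factorization finds this root, and a rank computation checks it. All steps take $d^{O(r)}$ operations.

**Counting mistakes.** Fix a task and a level $i$. The quantity

$$e_i=\dim\big(\textstyle\bigwedge^iH+J_i\big)$$

never decreases during the task, and it is at least the initial value of $\dim J_i$.

After a mistake at level $i$, the true reward $y$ satisfies $\operatorname{rank}M_i(x-yx_0)\ge a_i/2$. Adding $x-yx_0$ to $H$ therefore raises $e_i$ by at least $k^{i-1}/2$.

After Step 1, $J_i$ contains a subspace of $\bigwedge^iH$ of codimension $a_{i+1}$. When level $i$ is selected we have $a_{i+1}<k^i$; for $i=r$ this holds because $a_{r+1}=0$. At every such moment,

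$$e_i\le\dim J_i+k^i.$$

Let $m_{t,i}$ be the number of level-$i$ mistakes in task $t$, and let $g_{t,i}$ be the growth of $\dim J_i$ during that task. Applying the last inequality just before the final such mistake gives

$$(m_{t,i}-1)\,k^{i-1}/2\le g_{t,i}+k^i.$$

Thus $m_{t,i}\le1+2k+2g_{t,i}k^{1-i}$. Each task makes at most one further mistake, when $x_0$ is found, and $\sum_tg_{t,i}\le\binom di$. The total number of mistakes is therefore at most

$$(r+1)T+2rkT+2k\sum_{i=1}^r\frac{(d/k)^i}{i!}.$$

Since $(d/k)^i=T^{i/r}\le T$, the last term is at most $4kT$. Substituting $kT=dT^{1-1/r}$ completes the proof. □
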